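\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,esint,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Lipschitz Relaxation of the Wasserstein Shadow Projection and the Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

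\begin{abstract}
The shadow of a joint law is a nearest point, in the $2$-Wasserstein distance, among the couplings of prescribed marginals. Even for uniform marginals, no choice of nearest point is continuous. We show that this instability disappears if the distance may exceed its minimum by a factor $1+\eps$. We construct a relaxed shadow which has exactly the prescribed marginals, fixes every coupling, and is globally Lipschitz in $W_2$, jointly in the source law and the target marginals. The source law is arbitrary, no Brenier potential is assumed regular, and the constant does not depend on the number of marginals. Each target only needs to be comparable to a doubling measure with a Poincar\'e inequality, such as Lebesgue measure on a bounded Lipschitz domain.

The Poincar\'e inequality is also necessary. For a doubling measure $\mm$, the set of couplings $\Pi(\mm,\mm)$ is a Lipschitz retract of Wasserstein space if and only if $\mm$ satisfies this inequality. As an application, we derive sample complexity bounds for transfer learning with noisy source data and unpaired target data.
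\end{abstract}

\subjclass[2020]{49Q22, 46E36, 62G05}
\keywords{Shadow, Wasserstein projection, Lipschitz retraction, Poincar\'e inequality, Transfer learning}
\maketitle

\section{Introduction}
This paper asks whether a joint law $\rho$ can be projected in a stable way onto the set $\Pi(\bm\mu)$ of couplings of given marginals. Eckstein and Nutz \cite{EN} found an explicit nearest point, the \emph{shadow}, which moves each coordinate along an optimal transport plan. Kim, Kim and Park \cite{KKP} use this projection to combine paired and unpaired data. Kim \cite{Kim}, building on \cite{LN,BM}, proved a Lipschitz bound for the shadow at inputs whose Brenier potentials are smooth and strongly convex. That paper, which is our starting point, closes by asking how stability can be achieved for general inputs.

For the exact projection it cannot be achieved: no selection of nearest points is continuous (Proposition~\ref{prop:lower}). Even the underlying optimal plans are in general only H\"older stable. Ford \cite{Ford} proves the sharp exponent $1/4$ under $W_1$ perturbations of compactly supported marginals, one of which has a bounded density. For Brenier maps from the uniform measure on a convex body in dimension at least two, the sharp exponent under $W_2$ perturbations is $1/3$ \cite{OAI,LM}.

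We prove that an arbitrarily small \emph{relative} loss in optimality gives full Lipschitz stability. The relaxed shadow $\cS_\eps(\rho;\bm\mu)$ of Theorem~\ref{thm:shadow} belongs to $\Pi(\bm\mu)$, its distance from $\rho$ is at most $1+\eps$ times the minimum, and
\[
W_2\big(\cS_\eps(\rho;\bm\mu),\cS_\eps(\xi;\bm\nu)\big)\le L\big(W_2(\rho,\xi)+\bm W_2(\bm\mu,\bm\nu)\big)
\]
for \emph{all} $\rho$ and $\xi$ with finite second moments. The targets may have discontinuous densities and nonconvex or lower-dimensional supports. We also identify the doubling measures for which such a map exists. They are exactly those with a Poincar\'e inequality in the sense of Heinonen and Koskela \cite{HeK} (Theorem~\ref{thm:char}). To our knowledge, $\Pi(\bm\mu)$ was not previously known to be a Lipschitz retract for $W_2$ even when it is the set of copulas on the unit square.

The usual regularizations do not give such a statement. Entropic transport is stable at a fixed temperature \cite{EN,DNP}, but its error is additive, so it moves laws that are already couplings. Barycentric weak transport produces a $1$-Lipschitz map \cite{GJ}, but that map only reaches a measure dominated by the target in convex order.

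Our results also concern the intrinsic geometry of $\Pi(\bm\mu)$, studied in \cite{CLP,CL,CP}. A Lipschitz retraction makes the intrinsic distance comparable to $W_2$. This yields Shnirelman's inequality \cite{Sh} with exponent one for generalized incompressible flows. Schiffer and Zizza \cite{SZ} proved the exponent one for volume-preserving diffeomorphisms of a cube. For generalized flows, we obtain it for every doubling measure with a Poincar\'e inequality, and for no other doubling measure.

The construction has three stages. First, a strongly convex weak transport problem, in the sense of \cite{GRST}, brings each marginal close to its target at nearly optimal cost. Second, smoothing at a Calder\'on--Zygmund stopping scale makes its density bounded. Third, a flux correction in the spirit of Dacorogna and Moser \cite{DM} makes the marginal exact. Replacing a point by a random nearby point to gain Lipschitz continuity is an idea familiar from Lipschitz extension theory \cite{LeeN,AP}. Here the smoothing scale must vary in space and must itself be a Lipschitz function of the input law. The main technical tool is a kernel with these properties (Lemma~\ref{lem:kernel}).

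\subsection{Notation}
\begin{itemize}
\item $\cP_2(\R^d)$ is the set of probability measures with finite second moment, and $\sigma(f)=\int f\,d\sigma$.
\item $\rho,\xi$ are laws on $\R^{d_1}\times\dots\times\R^{d_K}$, with marginals $\rho_i,\xi_i$. For $\bm\mu=(\mu_i)$ and $\bm\nu=(\nu_i)$, we put $\bm W_2(\bm\mu,\bm\nu)^2=\sum_iW_2^2(\mu_i,\nu_i)$.
\item For a Markov kernel $\kappa=(\kappa_x)$, we write $\sigma\kappa=\int\kappa_x\,d\sigma(x)$.
\item Balls $B=B(x,t)$ are open and Euclidean, and $\lambda B=B(x,\lambda t)$. Averages $f_B=\fint_Bf$ are taken with respect to a reference measure $\mm$.
\item For $\Lambda\ge1$, $\cM_\Lambda(\mm)$ is the set of probability measures $\mu$ with $\Lambda^{-1}\mm\le\mu\le\Lambda\mm$.
\item $\|\cdot\|$ is the $L^2(\mm)$ norm of a function, or the $L^2$ norm of a random variable.
\end{itemize}

\subsection{Preliminaries: Poincar\'e inequalities and optimal transport}
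\begin{definition}
A probability measure $\mm$ on $\R^d$ with compact support $\Omega$ is \emph{doubling} if $\mm(2B)\le C_D\mm(B)$ for all balls centered in $\Omega$. It is a \emph{PI measure} if, in addition, there are $C_P$ and $\lambda\ge1$ such that
\begin{equation}\label{eq:PI}
\fint_B|f-f_B|\le C_P\,t\Big(\fint_{\lambda B}(\lip f)^2\Big)^{1/2}
\end{equation}
for all $B=B(x,t)$ with $x\in\Omega$ and all Lipschitz $f:\Omega\to\R$. Here $\lip f(x)=\limsup_{\Omega\ni y\to x}|f(y)-f(x)|/|y-x|$, taken to be zero at isolated points. We call $C_D,C_P,\lambda$ the PI constants.
\end{definition}

Examples are the normalized volume of a bounded connected Lipschitz domain and that of a compact connected smooth submanifold. For a convex body, the PI constants depend only on $d$.

\begin{lemma}[{\cite{KZ}, \cite[Theorem 5.1]{HaK}}]\label{lem:KZ}
Let $\mm$ be a PI measure. There are $p_0\in[1,2)$ and $C,\lambda'\ge1$, depending only on the PI constants, such that for $f\in C^1(\R^d)$ and $B=B(x,t)$ with $x\in\Omega$,
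\[
\fint_B|f-f_B|\le Ct\Big(\fint_{\lambda'B}|\nabla f|^{p_0}\Big)^{1/p_0},\qquad
\fint_B|f-f_B|^2\le Ct^2\fint_{\lambda'B}|\nabla f|^2 .
\]
\end{lemma}

For a finite measure $\sigma$ on $\R^d$, let $M_\sigma v(x)=\sup_{t>0}\sigma(B(x,t))^{-1}\int_{B(x,t)}|v|\,d\sigma$. For $p>1$, this operator is bounded on $L^p(\sigma)$ with a norm depending only on $d$ and $p$ \cite[Theorem 2.19]{Mat}. We write $M=M_\mm$.

\begin{lemma}[Peyre \cite{Pey}]\label{lem:Peyre}
Let $\kappa,\kappa'$ be compactly supported probability measures. If $|\kappa(f)-\kappa'(f)|\le A\|\nabla f\|_{L^2(\kappa)}$ for all $f\in C^1(\R^d)$, then $W_2(\kappa,\kappa')\le2A$.
\end{lemma}

No smoothness of $\kappa$ is needed. Indeed, $\kappa'-\kappa=-\operatorname{div}(w\kappa)$ with $\|w\|_{L^2(\kappa)}\le A$, so the curve $(1-\tau)\kappa+\tau\kappa'$ has speed at most $A(1-\tau)^{-1/2}$ by \cite[Theorem 8.3.1]{AGS}.

Finally, recall from \cite[Lemma 3.2]{EN} that
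\begin{equation}\label{eq:dist}
\dist(\rho,\Pi(\bm\mu)):=\min_{\pi\in\Pi(\bm\mu)}W_2(\rho,\pi)=\Big(\sum_iW_2^2(\rho_i,\mu_i)\Big)^{1/2}.
\end{equation}
The minimum is attained by the shadow $\cS(\rho;\bm\mu)=\int\bigotimes_i\kappa^i_{x_i}\,d\rho(\bm x)$, where $\kappa^i$ is the kernel of an optimal plan from $\rho_i$ to $\mu_i$.

\section{Stability of the relaxed shadow and necessity of the Poincar\'e inequality}
\subsection{Stability}
The first theorem provides a replacement for the optimal kernels.

\begin{theorem}[Lipschitz transport kernels]\label{thm:kernel}
Let $\mm$ be a PI measure on $\R^d$, $\Lambda\ge1$ and $0<\eps\le1$. One can assign to every $\sigma\in\cP_2(\R^d)$ and $\mu\in\cM_\Lambda(\mm)$ a Markov kernel $\kappa^{\sigma,\mu}$ with the following properties.
\begin{enumerate}
\item[(i)] $\sigma\kappa^{\sigma,\mu}=\mu$, and $\iint|x-y|^2\,d\kappa^{\sigma,\mu}_x(y)\,d\sigma(x)\le(1+\eps)^2W_2^2(\sigma,\mu)$.
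\item[(ii)] For any two such pairs and any coupling $(X,X')$ of $\sigma$ and $\sigma'$,
\begin{equation}\label{eq:rule}
\big\|W_2(\kappa^{\sigma,\mu}_X,\kappa^{\sigma',\mu'}_{X'})\big\|\le L\big(\|X-X'\|+W_2(\mu,\mu')\big).
\end{equation}
\end{enumerate}
Here $L\le C\eps^{-C}$, where $C$ depends only on $d$, $\Lambda$ and the PI constants.
\end{theorem}

In particular, the nearly optimal plan $\sigma(dx)\kappa_x^{\sigma,\mu}(dy)$ is a $W_2$-Lipschitz function of its two marginals.

Now fix PI measures $\mm_i$ on $\R^{d_i}$. For $\mu_i\in\cM_\Lambda(\mm_i)$, define the \emph{relaxed shadow}
\[
\cS_\eps(\rho;\bm\mu):=\int\bigotimes_{i=1}^K\kappa^{\rho_i,\mu_i}_{x_i}\,d\rho(\bm x).
\]

\begin{theorem}[Stability of the relaxed shadow]\label{thm:shadow}
Let $L$ be the largest of the constants of Theorem~\ref{thm:kernel} for $\mm_1,\dots,\mm_K$. Let $\rho,\xi$ have finite second moments and let $\bm\mu,\bm\nu\in\prod_i\cM_\Lambda(\mm_i)$. Then $\cS_\eps(\rho;\bm\mu)\in\Pi(\bm\mu)$,
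\[
W_2\big(\rho,\cS_\eps(\rho;\bm\mu)\big)\le(1+\eps)\dist(\rho,\Pi(\bm\mu)),
\]
and
\[
\bm W_2(\bm\mu,\bm\nu)\le W_2\big(\cS_\eps(\rho;\bm\mu),\cS_\eps(\xi;\bm\nu)\big)\le L\big(W_2(\rho,\xi)+\bm W_2(\bm\mu,\bm\nu)\big).
\]
In particular, $\cS_\eps(\cdot\,;\bm\mu)$ is an $L$-Lipschitz retraction onto $\Pi(\bm\mu)$.
\end{theorem}

The loss $\eps$ cannot be removed, and polynomial growth of $L$ in $1/\eps$ is unavoidable.

\begin{proposition}\label{prop:lower}
Let $\mu_1=\mu_2$ be uniform on $[-1,1]$ and $0\le\eps\le1/8$. Suppose that $\mathcal T:\cP_2(\R^2)\to\Pi(\bm\mu)$ satisfies $W_2(\rho,\mathcal T\rho)\le(1+\eps)\dist(\rho,\Pi(\bm\mu))$ for all $\rho$. If $\eps=0$, then $\mathcal T$ is discontinuous. If $\eps>0$, its Lipschitz constant is at least $1/(128\eps)$.
\end{proposition}

\begin{remark}\label{rem:close}
As $\eps\to0$, every limit point of $\cS_\eps(\rho;\bm\mu)$ in the compact set $\Pi(\bm\mu)$ is a nearest point. Hence $\cS_\eps(\rho;\bm\mu)\to\cS(\rho;\bm\mu)$ whenever the nearest point is unique, for instance when all $\rho_i$ are absolutely continuous \cite{Kim}. If the Brenier potentials $\varphi_i$ are $\beta$-smooth, any coupling $(X,Y)$ of $\rho_i$ and $\mu_i$ satisfies $\|Y-\nabla\varphi_i(X)\|^2\le\beta(\|X-Y\|^2-W_2^2(\rho_i,\mu_i))$; see \cite{LN,Kim}. In that case
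\[
W_2\big(\cS_\eps(\rho;\bm\mu),\cS(\rho;\bm\mu)\big)\le\sqrt{3\beta\eps}\,\dist(\rho,\Pi(\bm\mu)).
\]
\end{remark}

Let $\rho^m$ and $\mu_i^{n_i}$ be empirical measures of i.i.d.\ samples of sizes $m$ and $n_i$. Let $\widehat\mu_i$ be a measurably chosen $W_2$-nearest point to $\mu_i^{n_i}$ in the compact set $\cM_\Lambda(\mm_i)$. Put $r_d(n)=n^{-1/\max\{d,4\}}$ for $d\ne4$, and $r_4(n)=n^{-1/4}\sqrt{\log(1+n)}$.

\begin{corollary}[Sample complexity]\label{cor:sample}
Let $d=\sum_id_i$, and let $\rho$ have a finite moment of order $q>4$. Then
\[
\E\,W_2\big(\cS_\eps(\rho;\bm\mu),\cS_\eps(\rho^m;\widehat{\bm\mu})\big)\le CL\Big(r_d(m)+\sum_{i=1}^Kr_{d_i}(n_i)\Big),
\]
where $C$ depends only on $q$, that moment, the dimensions and the diameters of the supports of the $\mm_i$.
\end{corollary}

This is the rate proved in \cite{Kim} for the exact shadow under smoothness and strong convexity of all the Brenier potentials.

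\subsection{Necessity}
Among doubling measures, the hypothesis of Theorem~\ref{thm:shadow} cannot be weakened.

\begin{theorem}[Characterization]\label{thm:char}
For a doubling measure $\mm$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mm$ is a PI measure.
\item[(b)] For every $\eps>0$, some Lipschitz map $\cP_2(\R^{2d})\to\Pi(\mm,\mm)$ moves each $\rho$ by at most $(1+\eps)\dist(\rho,\Pi(\mm,\mm))$.
\item[(c)] $\Pi(\mm,\mm)$ is a Lipschitz retract of $(\cP_2(\R^{2d}),W_2)$.
\item[(d)] There is $L$ such that any $\pi,\pi'\in\Pi(\mm,\mm)$ are joined inside $\Pi(\mm,\mm)$ by a curve of length at most $LW_2(\pi,\pi')$.
\item[(e)] There is $L$ such that every $\pi\in\Pi(\mm,\mm)$ is the law of the endpoints of a random absolutely continuous path $(\gamma_\tau)_{-1\le\tau\le1}$ with $\gamma_\tau\sim\mm$ for all $\tau$ and
\[
\E\int_{-1}^1|\dot\gamma_\tau|^2d\tau\le L^2\int|x-y|^2d\pi .
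\]
\end{enumerate}
\end{theorem}

The random path in (e) is a generalized incompressible flow in the sense of Brenier \cite{Br}. Thus (e) is Shnirelman's inequality with exponent one.

\section{Application to Transfer Learning}
In the model of \cite{Kim}, one observes paired source data with law $\rho$, together with unpaired target covariates and responses with laws $\mu_1$ and $\mu_2$. There the source response is a deterministic function of the covariate. We allow any $\rho$, so the responses may be noisy.

Let $\pi^*\in\Pi(\mu_1,\mu_2)$ be the true target law, with $\mu_i\in\cM_\Lambda(\mm_i)$, and put $\mathcal R(G)=(\int|v-G(u)|^2d\pi^*)^{1/2}$. Let $\mathcal G_\ell$ be the class of $\ell$-Lipschitz maps $\R^{d_1}\to\R^{d_2}$. Let $\widehat G$ minimize $\int|v-G(u)|^2\,d\cS_\eps(\rho^m;\widehat{\bm\mu})$ over $\mathcal G_\ell$. A minimizer exists by the Arzel\`a--Ascoli theorem, and we choose it measurably.

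\begin{corollary}[Generalization error]\label{cor:transfer}
In the setting of Corollary~\ref{cor:sample} with $K=2$,
\[
\E\,\mathcal R(\widehat G)-\inf_{\mathcal G_\ell}\mathcal R\le2\sqrt{1+\ell^2}\,\Big\{W_2\big(\pi^*,\cS_\eps(\rho;\bm\mu)\big)+CL\big(r_d(m)+r_{d_1}(n_1)+r_{d_2}(n_2)\big)\Big\}.
\]
\end{corollary}

The first term in braces is a model error. Some such term is unavoidable, because unpaired data do not identify $\pi^*$. When $\pi^*$ is the exact shadow, it is addressed in Remark~\ref{rem:close}.

\section{Proof for stability and necessity}
Until the end of the proof of Theorem~\ref{thm:kernel}, fix a PI measure $\mm$ with support $\Omega$ and write $\cM_\Lambda=\cM_\Lambda(\mm)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $\Lambda$ and the PI constants. Fix $N=\max\{4,\log_2C_D\}$. Then $\mm(B(x,s))\lesssim(s/t)^N\mm(B(x,t))$ for $x\in\Omega$ and $t\le s$.

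A \emph{rule} assigns a Markov kernel to each pair $(\sigma,\mu)$ in some domain. It is \emph{$L$-Lipschitz} if it satisfies \eqref{eq:rule}. When two inputs are compared, we write
\[
\delta=\|X-X'\|+W_2(\mu,\mu').
\]
Two rules are composed by applying the second one to $(\sigma\kappa,\mu)$, where $\kappa$ is the kernel of the first.

The composition of an $L_1$-Lipschitz and an $L_2$-Lipschitz rule is $L_2(L_1+1)$-Lipschitz. To see this, draw $(Y,Y')$ given $(X,X')$ from a measurably chosen optimal coupling of the first kernels. Then draw $(Z,Z')$ given $(Y,Y')$ in the same way from the second kernels. Conditionally on $(X,X')$, the pair $(Z,Z')$ couples the composed kernels, and $\|Z-Z'\|\le L_2(L_1+1)\delta$.

\subsection{Consequences of the Poincar\'e inequality}
For a signed measure $\varsigma$ on $\Omega$ of total mass zero, let
\[
\|\varsigma\|_{-1}=\sup\{\varsigma(f):f\in C^1(\R^d),\ \|\nabla f\|\le1\}.
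\]
If this is finite, there is a unique field $b[\varsigma]$ in the $L^2(\mm)$-closure of the gradients such that $\varsigma(f)=\int b[\varsigma]\cdot\nabla f\,d\mm$ for all $f\in C^1$. The map $\varsigma\mapsto b[\varsigma]$ is a linear isometry, so $\|\cdot\|_{-1}$ comes from an inner product.

The next lemma is an asymmetric form of Haj\l asz's pointwise inequality; see \cite{HaK}.

\begin{lemma}\label{lem:haj}
For $f\in C^1(\R^d)$ there is $f^\sharp\ge0$ with $\|f^\sharp\|\lesssim\|\nabla f\|$ and
\begin{equation}\label{eq:haj}
|f(x)-f(y)|\lesssim|x-y|\big(\vartheta^{-N}f^\sharp(x)+\vartheta f^\sharp(y)\big),\qquad x,y\in\Omega,\quad0<\vartheta\le1.
\end{equation}
Moreover, for $\sigma,\sigma'\in\cP(\Omega)$,
\begin{equation}\label{eq:compare}
\|\sigma-\sigma'\|_{-1}\lesssim W_2(\sigma,\sigma')\ \text{ if }\sigma,\sigma'\lesssim\mm,\qquad
W_2(\sigma,\sigma')\lesssim\|\sigma-\sigma'\|_{-1}\ \text{ if }\sigma'\in\cM_\Lambda.
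\end{equation}
\end{lemma}

\begin{proof}
Take $f^\sharp=(M|\nabla f|^{p_0})^{1/p_0}$. The norm bound holds because $p_0<2$. Lemma~\ref{lem:KZ} and telescoping over the balls $B(x,2^{-j}t)$ give $|f(x)-f_{B(x,t)}|\lesssim tf^\sharp(x)$. For $t=|x-y|$ and $B=B(x,2t)$, doubling gives
\[
|f_{B(y,\vartheta t)}-f_B|\lesssim\vartheta^{-N}\fint_B|f-f_B|\lesssim\vartheta^{-N}tf^\sharp(x).
\]
These estimates prove \eqref{eq:haj}. Integrating it with $\vartheta=1$ against an optimal coupling gives the first part of \eqref{eq:compare}. The second part is Lemma~\ref{lem:Peyre}.
\end{proof}

Let $x\in\Omega$, $r>0$ and $s_u=(r^2+|x-u|^2)^{1/2}$. We call a probability measure $\kappa=k\mm$ \emph{regular at $(x,r)$} if
\[
k(u)\asymp\frac{\theta(s_u)}{\mm(B(x,s_u))}
\]
for a function $\theta$ on $[r,\infty)$ such that $\theta(r)\asymp1$, $\theta(2s)\gtrsim\theta(s)$, and $\theta(s')\lesssim(s/s')^4\theta(s)$ for $s\le s'$. Summing over dyadic annuli gives
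\begin{equation}\label{eq:annuli}
\int\frac r{s_u}\,\frac{d\mm(u)}{\mm(B(x,s_u))}\lesssim1,\qquad\text{and hence}\qquad\int s_u^2\,d\kappa(u)\lesssim r^2 .
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\kappa$ be regular at $(x,r)$.
\begin{enumerate}
\item[(i)] For $f\in C^1$, $\int s_u^{-2}|f(u)-f_{B(x,r)}|^2\,d\kappa(u)\lesssim\int|\nabla f|^2d\kappa$.
\item[(ii)] If $\kappa'\in\cP(\Omega)$ and $\kappa'(f)-\kappa(f)=\int(hf+w\cdot\nabla f)\,d\kappa$ for all $f\in C^1$, then
\[
W_2(\kappa,\kappa')\lesssim\|sh\|_{L^2(\kappa)}+\|w\|_{L^2(\kappa)}.
\]
\item[(iii)] Suppose that $k_x\mm$ is regular at $(x,r(x))$ for every $x\in\Omega$, that $r$ is $C$-Lipschitz, and that $|k_x-k_{x'}|\lesssim k_x|x-x'|/r(x)$ whenever $|x-x'|\le r(x)$. Then $W_2(k_x\mm,k_{x'}\mm)\lesssim|x-x'|$ for all $x,x'\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $B_j=B(x,2^jr)$, $\theta_j=\theta(2^jr)$ and $E_j=\fint_{\lambda'B_j}|\nabla f|^2$ for $j\ge0$. By Lemma~\ref{lem:KZ} and telescoping,
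\[
\Big(\fint_{B_j}|f-f_{B_0}|^2\Big)^{1/2}\lesssim\sum_{i\le j}2^irE_i^{1/2}.
\]
By the Cauchy--Schwarz inequality, the left side of (i) is therefore at most a constant times
\[
\sum_j\theta_j\sum_{i\le j}2^{i-j}E_i\lesssim\sum_i\theta_iE_i=\int|\nabla f(u)|^2\sum_{i:\,u\in\lambda'B_i}\frac{\theta_i}{\mm(\lambda'B_i)}\,d\mm(u).
\]
The indices in the last sum satisfy $2^ir\gtrsim s_u$, so that sum is $\lesssim k(u)$.

(ii) Replace $f$ by $f-f_{B(x,r)}$, and apply (i) and Lemma~\ref{lem:Peyre}.

(iii) If $|x-x'|\le r(x)$, use (ii) and \eqref{eq:annuli}. Otherwise, \eqref{eq:annuli} bounds the distance by $|x-x'|+Cr(x)+Cr(x')\lesssim|x-x'|$.
\end{proof}

We will also apply (ii) to difference quotients along curves of regular measures. If $\frac d{d\tau}\kappa_\tau(f)=\int(hf+w\cdot\nabla f)\,d\kappa_\tau$, this bounds the metric speed by the right side of (ii). The passage to the limit is justified because our curves are built from positive functions on the compact set $\Omega\times\Omega$ that depend smoothly on $\tau$.

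\subsection{Smoothing at a variable scale}
For $x\in\R^d$ and $t>0$, let
\[
\phi_{x,t}(u)=\Big(1+\frac{|x-u|^2}{t^2}\Big)^{-N},\qquad V(x,t)=\mm(\phi_{x,t}),\qquad p_{x,t}=\frac{\phi_{x,t}}{V(x,t)} .
\]
We identify $p_{x,t}$ with the measure $p_{x,t}\mm$. Each of the functions $F=\phi,V,p$ satisfies
\begin{equation}\label{eq:symbol}
|\partial^\alpha_{x,t}F|\lesssim t^{-|\alpha|}F,\qquad|\alpha|\le2.
\end{equation}
Any positive function with this property has comparable values at $(x,t)$ and $(x',t')$ when $|x-x'|\lesssim t\asymp t'$.

For $x\in\Omega$ we have $V(x,t)\asymp\mm(B(x,t))$. The measure $p_{x,t}$ is then regular at $(x,t)$, with $\theta(s)=(t/s)^{2N}\mm(B(x,s))/\mm(B(x,t))$. Also $p_{x,t}(|g|)\le Mg(x)$, because $\phi_{x,t}$ is radially decreasing.

Let $g\in L^2(\mm)$ be nonnegative and nonzero. Define
\[
H(x,s)=H_g(x,s)=s^{-1/2}\int_s^\infty t^{-3/2}p_{x,t}(g)\,dt .
\]
Restricting the integral to $[s,2s]$ gives
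\begin{equation}\label{eq:lowerH}
p_{x,s}(g)\lesssim sH(x,s).
\end{equation}
Since $\partial_sH=-H/(2s)-s^{-2}p_{x,s}(g)$, it follows that $H$ satisfies \eqref{eq:symbol} and
\begin{equation}\label{eq:decay}
s\,\partial_s\log H\le-\tfrac12 .
\end{equation}
Thus $H(x,r(x))=1$ defines a smooth positive function $r$ on $\R^d$, which increases with $g$. Put
\[
s(x,u)=\big(r(x)^2+|x-u|^2\big)^{1/2},\qquad k(x,u)=\frac{H(x,s(x,u))^8}{V(x,s(x,u))},\qquad a(x,u)=\frac{k(x,u)}{\int k(x,\cdot)\,d\mm},
\]
and
\[
\Xi(x,u)=\frac1{r(x)H(x,s(x,u))}\ge\frac1{r(x)} .
\]
We write $a_g$ to display the dependence on $g$. For $g=0$, the measure $a_g(x,\cdot)\mm$ means $\delta_x$.

\begin{lemma}\label{lem:kernel}
The following hold with constants independent of $g$.
\begin{enumerate}
\item[(i)] On all of $\R^d$, $|\nabla r|\lesssim1$, $|\nabla_xa|\lesssim a/r(x)$ and $|\nabla_ua|\lesssim a/r(u)$. If $|x-z|\lesssim r(x)$, then $r$, $a(\cdot,u)$ and $\Xi(\cdot,u)$ have comparable values at $x$ and $z$.
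\item[(ii)] Let $x,u\in\Omega$. Then $a(x,\cdot)\mm$ is regular at $(x,r(x))$, and $a(x,u)\asymp a(u,x)$. Moreover, $\fint_{B(x,t)}g\lesssim r(x)$ for $t\asymp r(x)$, and
\begin{equation}\label{eq:Xi}
\int s(x,u)^2\,\Xi(x,u)^2\,a(x,u)\,d\mm(u)\lesssim1 .
\end{equation}
\item[(iii)] Let $g=g_\tau$ be affine in $\tau$, with $|\dot g|\le\hat g\in L^2(\mm)$, where dots denote $\tau$-derivatives. Put $e(x)=\sup_{s\ge r(x)}sH_{\hat g}(x,s)$. For $x,u\in\Omega$,
\[
|\dot r(x)|\lesssim e(x),\qquad|\dot a(x,u)|+r(x)|\nabla_x\dot a(x,u)|\lesssim e(x)\,\Xi(x,u)\,a(x,u).
\]
Furthermore, $e(x)\lesssim M\hat g(y)$ for every $y\in\Omega$ with $|x-y|\lesssim r(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\log H$ and $F=8\Phi-\log V$, so that $\log k=F(x,s(x,u))$. By \eqref{eq:symbol}, derivatives of $\Phi$ and $F$ of order $j=1,2$ in $(x,s)$ are $O(s^{-j})$.

(i) Implicit differentiation and \eqref{eq:decay} give $|\nabla r|\lesssim1$. Hence both gradients of $s(x,u)$ are bounded, $r(u)\lesssim s(x,u)$, and both gradients of $\log k$ are $O(1/s)$. The bounds on $a$ follow. If $|x-z|\lesssim r(x)$, then $H(z,r(x))\asymp1$, so $r(z)\asymp r(x)$ by \eqref{eq:decay}. The other two comparisons follow from \eqref{eq:symbol}.

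(ii) By \eqref{eq:decay}, $H(x,s)\le(r(x)/s)^{1/2}$ for $s\ge r(x)$. The normalizing integral is therefore $\lesssim1$ by \eqref{eq:annuli}. It is $\gtrsim1$, as one sees by integrating over $B(x,r(x))$. Regularity holds with $\theta=H(x,\cdot)^8$. Since $r$ is Lipschitz, $s(x,u)\asymp s(u,x)\ge|x-u|$, and so $k(x,u)\asymp k(u,x)$. The bound on the average of $g$ is \eqref{eq:lowerH} at $s=r(x)$. Finally, $s^2\Xi^2H^8=(s/r)^2H^6\le r/s$, so \eqref{eq:Xi} follows from \eqref{eq:annuli}.

(iii) Since $H$ is linear in $g$, for $s\ge r(x)$ we have
\[
|\dot\Phi|+s|\partial_{x,s}\dot\Phi|\lesssim H_{\hat g}/H\le e/(sH).
\]
The identity $\dot r=-(\dot\Phi/\partial_s\Phi)(x,r(x))$ and its $x$-derivative give $|\dot r|+r|\nabla\dot r|\lesssim e$. From $\dot s=r\dot r/s$ we obtain $|\dot s|+s|\nabla_x\dot s|\lesssim e$. Now $\partial_\tau\log k=8\dot\Phi+\dot s\,\partial_sF$, and $H\le1$. Hence
\[
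|\partial_\tau\log k|+s|\nabla_x\partial_\tau\log k|\lesssim e/(sH)\le e\,\Xi .
\]
Thus $|\dot k|+r|\nabla_x\dot k|\lesssim e\,\Xi k$. By \eqref{eq:annuli}, $\int\Xi k\,d\mm(u)\lesssim1/r\le\Xi$. The quotient rule now gives the estimate for $a$. For the last claim, if $s\ge r(x)$, then $sH_{\hat g}(x,s)\lesssim sH_{\hat g}(y,s)\le2M\hat g(y)$.
\end{proof}

If an affine path $g_\tau$ vanishes at an endpoint, then $r\to0$ pointwise there. By \eqref{eq:annuli}, measures regular at $(x,r(x))$ then converge to $\delta_x$ in $W_2$. Speed bounds can therefore be integrated up to such an endpoint.

\subsection{A Lipschitz rule with exact target}
We first make the density bounded.

\begin{lemma}\label{lem:CZ}
There is a $C$-Lipschitz rule on $\cP(\Omega)\times\cM_\Lambda$ whose output satisfies $\sigma\kappa\le\Lambda'\mm$ with $\Lambda\le\Lambda'\lesssim1$, and for which $\kappa_x=\delta_x$ whenever $\sigma\le\Lambda\mm$.
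\end{lemma}

\begin{proof}
Let $\chi(v)=\min\{1,(v-\log(1+\Lambda))_+\}$. For $x\in\Omega$, define
\[
\Delta_\sigma(x,t)=\log\frac{(\sigma+\mm)(\phi_{x,t})}{V(x,t)},\qquad g_\sigma(x)=\sup_{t>0}\,t\,\chi(\Delta_\sigma(x,t)).
\]
The function $\log\phi_{x,t}(u)$ is $(N/t)$-Lipschitz in $x$ and in $u$. Hence $\Delta_\sigma\le\log2+N\operatorname{diam}(\Omega)/t$, and $g_\sigma$ is finite and $2N$-Lipschitz. It vanishes if $\sigma\le\Lambda\mm$. Our rule is $\kappa_x=a_{g_\sigma}(x,\cdot)\mm$.

\emph{Bounded density.} If $t>g_\sigma(x)$, then $\chi(\Delta_\sigma(x,t))<1$, so $\sigma(B(x,t))\lesssim\mm(B(x,t))$. If $g_\sigma=0$, the Vitali covering lemma gives $\sigma\lesssim\mm$.

Next let $g\ge g_\sigma$ be nonzero, and let $r$ be its scale function. If $t=g_\sigma(x)>0$, then $g\ge t/2$ on $B(x,t/(4N))\cap\Omega$. So $H(x,t)\gtrsim1$ by \eqref{eq:lowerH}, and $r(x)\gtrsim g_\sigma(x)$ by \eqref{eq:decay}. By doubling, $\sigma(B(u,s))\lesssim\mm(B(u,s))$ for all $u\in\Omega$ and $s\ge r(u)$. Lemma~\ref{lem:kernel}(ii) and a sum over annuli give
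\begin{equation}\label{eq:column}
\int a_g(x,u)\,d\sigma(x)\lesssim\int a_g(u,x)\,d\sigma(x)\lesssim1,\qquad u\in\Omega.
\end{equation}

\emph{Dependence of $g_\sigma$ on $\sigma$.} Put $\bar\sigma=\sigma+\mm$, and define $v$ by $\bar\sigma(fv)=\E[f(X)|X-X'|]$. Then $\|v\|_{L^2(\bar\sigma)}\le\|X-X'\|$. With $\phi=\phi_{x,t}$, Jensen's inequality gives
\[
(\sigma'+\mm)(\phi)\ge\E\big[\phi(X)e^{-N|X-X'|/t}\big]+\mm(\phi)\ge\bar\sigma(\phi)\exp\Big(-\frac{N\bar\sigma(\phi v)}{t\,\bar\sigma(\phi)}\Big).
\]
Therefore $t(\Delta_\sigma-\Delta_{\sigma'})\le NM_{\bar\sigma}v(x)$, and so $g_\sigma-g_{\sigma'}\le NM_{\bar\sigma}v$. By symmetry and the maximal inequality, $\hat g:=|g_\sigma-g_{\sigma'}|$ satisfies $\|\hat g\|\lesssim\delta$.

\emph{Lipschitz bound.} Let $\bar g=\max\{g_\sigma,g_{\sigma'}\}$, which we may assume is nonzero, and interpolate affinely from $g_\sigma$ to $\bar g$. By Lemma~\ref{lem:regular}(ii), Lemma~\ref{lem:kernel}(iii) and \eqref{eq:Xi}, the squared speed of $a(x,\cdot)\mm$ is at most a constant times
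\[
e(x)^2\lesssim\inf_{B(x,r(x))\cap\Omega}(M\hat g)^2\lesssim\int(M\hat g(u))^2a(x,u)\,d\mm(u).
\]
The estimate \eqref{eq:column} holds along the whole path. Integrating against $\sigma$, we get
\[
\|W_2(a_{g_\sigma}(X,\cdot)\mm,a_{\bar g}(X,\cdot)\mm)\|\lesssim\|M\hat g\|\lesssim\delta .
\]
The same holds with $\sigma'$ and $X'$. Finally, $W_2(a_{\bar g}(X,\cdot)\mm,a_{\bar g}(X',\cdot)\mm)\lesssim|X-X'|$ by Lemmas~\ref{lem:regular}(iii) and~\ref{lem:kernel}(i).
\end{proof}

\begin{proposition}\label{prop:exact}
There is a $C$-Lipschitz rule on $\cP(\Omega)\times\cM_\Lambda$ with $\sigma\kappa=\mu$ and $\iint|x-y|^2d\kappa_x\,d\sigma\lesssim W_2^2(\sigma,\mu)$.
\end{proposition}

\begin{proof}
It suffices to find a $C$-Lipschitz rule with $\sigma\kappa=\mu$ which is the identity when $\sigma=\mu$. The cost bound then follows from \eqref{eq:rule} with $(\sigma',\mu')=(\mu,\mu)$. By composing with Lemma~\ref{lem:CZ}, we may restrict to $\sigma\le\Lambda'\mm$.

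\emph{Step 1: construction.} Let $b=b[\sigma-\mu]$, which exists by \eqref{eq:compare}. Let $A\ge1$ be a large constant, and take any nonzero $g\in L^2(\mm)$ with $g\ge A|b|$. Fix a smooth $\zeta$ with $\mathbf 1_{B(0,1)}\le\zeta\le\mathbf 1_{B(0,2)}$. For $z\in\Omega$, put $\zeta_z(x)=\zeta((x-z)/r(z))$ and $B_z=B(z,r(z))$.

By Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:smallflux}
\fint_{B(z,t)}|b|\lesssim r(z)/A\qquad\text{for }t\asymp r(z).
\end{equation}
For large $A$, it follows that $\sigma(\zeta_z)=\mu(\zeta_z)+\int b\cdot\nabla\zeta_z\,d\mm\asymp\mm(B_z)$. For $x,u\in\Omega$, define
\[
\omega(x,z)=\frac{\zeta_z(x)}{\sigma(\zeta_z)},\qquad
\tilde a(x,u)=a(x,u)-\int\omega(x,z)\,b(z)\cdot\nabla_za(z,u)\,d\mm(z).
\]
Only points with $|x-z|\le2r(z)$ contribute, so the comparisons of Lemma~\ref{lem:kernel}(i) apply. In particular, $\omega+r(x)|\nabla_x\omega|\lesssim1/\mm(B_x)$. By \eqref{eq:smallflux}, $|\tilde a-a|\lesssim a/A$. We fix $A$ so that $a/2\le\tilde a\le2a$.

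Since $\int a(z,\cdot)\,d\mm=1$ for every $z\in\R^d$, we have $\int\tilde a(x,\cdot)\,d\mm=1$. Since $\int\omega(x,z)\,d\sigma(x)=1$, the definition of $b$ gives
\[
\int\tilde a(x,u)\,d\sigma(x)=\int a(y,u)\,d\mu(y)=:\bar a(u).
\]
Here $\bar a\asymp1$, because $a(y,u)\asymp a(u,y)$. Define the Markov kernels
\[
P_x=\tilde a(x,\cdot)\,\mm,\qquad Q_u=\frac{a(\cdot,u)}{\bar a(u)}\,\mu .
\]
Then $\sigma P=\bar a\mm$ and $(\bar a\mm)Q=\mu$. Our rule applies $P$ and then $Q$, with $g=A|b|$. If $\sigma=\mu$, both kernels are taken to be the identity.

The measures $P_x$ and $Q_u$ are regular at $(x,r(x))$ and $(u,r(u))$. The gradient bounds on $a$ and $\omega$, together with \eqref{eq:smallflux}, verify the hypothesis of Lemma~\ref{lem:regular}(iii). Hence
\begin{equation}\label{eq:basepoint}
W_2(P_x,P_{x'})\lesssim|x-x'|,\qquad W_2(Q_u,Q_{u'})\lesssim|u-u'| .
\end{equation}

\emph{Step 2: dependence of $P$ on the data.} Interpolate affinely between $(\sigma,\mu,b,A|b|)$ and $(\sigma',\mu',b',A|b'|)$. We may assume that $b$ and $b'$ are not both zero. The hypotheses of Step 1 hold along the path, except possibly at an endpoint where $g=0$. Put
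\[
\beta=b[\mu'-\mu],\qquad\hat g=A|b'-b|+|\beta| .
\]
Then $b[\sigma'-\sigma]=b'-b+\beta$, and $\|\hat g\|\lesssim\delta$ by \eqref{eq:compare}.

Let $|x-z|\le2r(z)$. Lemma~\ref{lem:kernel}(iii) gives $e(z)\lesssim M\hat g(x)$ and $|\dot\zeta_z|\lesssim\mathbf 1_{2B_z}\,e(z)/r(z)$. Since $\sigma_\tau\lesssim\mm$,
\[
\Big|\frac d{d\tau}\sigma_\tau(\zeta_z)\Big|\le\int\hat g\,|\nabla\zeta_z|\,d\mm+\sigma_\tau(|\dot\zeta_z|)\lesssim\mm(B_x)\frac{M\hat g(x)}{r(x)} .
\]
Thus $|\dot\omega|\lesssim M\hat g(x)/(r(x)\mm(B_x))$. Using \eqref{eq:smallflux} and Lemma~\ref{lem:kernel} again, we get
\[
|\partial_\tau\tilde a(x,u)|\le|\dot a|+\int\Big(|\dot\omega||b||\nabla a|+\omega\hat g|\nabla a|+\omega|b||\nabla\dot a|\Big)d\mm(z)\lesssim M\hat g(x)\,\Xi(x,u)\,a(x,u).
\]
By Lemma~\ref{lem:regular}(ii) and \eqref{eq:Xi}, the speed of $P_x$ is $\lesssim M\hat g(x)$. The kernels at the two endpoints therefore satisfy
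\begin{equation}\label{eq:P}
\int W_2^2(P_x,P'_x)\,d\mm(x)\lesssim\delta^2 .
\end{equation}

\emph{Step 3: dependence of $Q$ on the data.} Apply the definition of $\beta$ to the test function $f\,a(\cdot,u)$. This gives
\[
\frac d{d\tau}Q_u(f)=\int\big((h-Q_u(h))f+w\cdot\nabla f\big)\,dQ_u,\qquad
w=\frac\beta{d\mu_\tau/d\mm},\quad h=\frac{\dot a+w\cdot\nabla_ya}a ,
\]
where $a=a(y,u)$. We have $|h(y)|\lesssim(M\hat g+|\beta|)(y)\,\Xi(y,u)$. By \eqref{eq:annuli}, $\|s\,Q_u(h)\|_{L^2(Q_u)}\lesssim\|sh\|_{L^2(Q_u)}$. Also $s(u,y)\asymp s(y,u)$ and $s\,\Xi\ge1$. Lemma~\ref{lem:regular}(ii) thus bounds the squared speed of $Q_u$ by a constant times
\[
\int(M\hat g+|\beta|)^2(y)\,s(y,u)^2\,\Xi(y,u)^2a(y,u)\,d\mm(y).
\]
Integrating in $u$ with \eqref{eq:Xi}, and then in $\tau$, we obtain
\begin{equation}\label{eq:Q}
\int W_2^2(Q_u,Q'_u)\,d\mm(u)\lesssim\delta^2 .
\end{equation}

The kernels $P$ and $Q$ act on the laws $\sigma\lesssim\mm$ and $\sigma P\lesssim\mm$. So \eqref{eq:basepoint}, \eqref{eq:P} and \eqref{eq:Q}, combined by the coupling argument used for compositions, give \eqref{eq:rule}.
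\end{proof}

\subsection{A Lipschitz rule with nearly optimal cost}
Lemma~\ref{lem:Psi} in the appendix provides a bounded lower semicontinuous functional $\Psi$ on $\cP(\Omega)$ which satisfies Jensen's inequality and
\begin{equation}\label{eq:Psi}
-3\Var(\kappa)\le\Psi(\kappa)\le0,\qquad
\Psi\Big(\frac{\kappa+\kappa'}2\Big)\le\frac{\Psi(\kappa)+\Psi(\kappa')}2-cW_1^2(\kappa,\kappa').
\end{equation}
Here $\Var(\kappa)=\min_z\int|y-z|^2d\kappa$. Adding $\Psi$ to the transport cost makes the kernels stable in $W_1$. To pass to $W_2$, we remove their rare long jumps and smooth what remains. The Poincar\'e inequality shows that this changes the output law very little.

\begin{proposition}\label{prop:approx}
For $0<\eta\le1/6$ there is a $C\eta^{-C}$-Lipschitz rule $\widehat\kappa$ on $\cP_2(\R^d)\times\cM_\Lambda$, with $\sigma\widehat\kappa\in\cP(\Omega)$, such that, for $D=W_2(\sigma,\mu)$,
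\[
\Big(\iint|x-y|^2d\widehat\kappa_x\,d\sigma\Big)^{1/2}\le(1+C\sqrt\eta)D,\qquad W_2(\sigma\widehat\kappa,\mu)\lesssim\eta^{1/(2N+2)}D .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a convex problem.} Let $X\sim\sigma$. For a random element $\kappa$ of $\cP(\Omega)$ with $\E\kappa\in\cM_\Lambda$, put
\[
J(\kappa)=\E\Big[\int|X-y|^2d\kappa(y)+\eta\Psi(\kappa)\Big]+\eta^{-2}\|\E\kappa-\mu\|_{-1}^2 .
\]
By Jensen's inequality, conditioning $\kappa$ on $X$ does not increase $J$. We may therefore minimize over kernels $\kappa_X$, whatever the underlying probability space. By \eqref{eq:Psi}, a minimizing sequence is Cauchy in $L^2(\sigma;(\cP(\Omega),W_1))$. The constraint is closed and $J$ is lower semicontinuous there. So there is a unique minimizer $\kappa=\kappa_X$. Write $\nu=\E\kappa$.

Comparing with an optimal plan, and using the first part of \eqref{eq:Psi}, gives
\begin{equation}\label{eq:value}
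(1-3\eta)\,\E\int|X-y|^2d\kappa+\eta^{-2}\|\nu-\mu\|_{-1}^2\le D^2 .
\end{equation}

Let $J',\kappa',\nu'$ correspond to $(X',\mu')$. Comparing $\kappa$ with $(\kappa+\kappa')/2$ shows that
\[
J(\kappa')-J(\kappa)\ge2c\eta\,\E W_1^2(\kappa,\kappa')+\tfrac12\eta^{-2}\|\nu-\nu'\|^2_{-1}.
\]
Add the same inequality with the roles exchanged. The terms containing $\Psi$ cancel, and we get
\[
4c\eta\,\E W_1^2(\kappa,\kappa')+\eta^{-2}\|\nu-\nu'\|_{-1}^2\le2\,\E\Big[(X-X')\cdot\!\int y\,d(\kappa-\kappa')\Big]+2\eta^{-2}\langle\nu-\nu',\mu-\mu'\rangle_{-1}.
\]
Since $|\int y\,d(\kappa-\kappa')|\le W_1(\kappa,\kappa')$, Young's inequality and \eqref{eq:compare} yield
\begin{equation}\label{eq:W1}
\|W_1(\kappa,\kappa')\|\lesssim\eta^{-3/2}\delta .
\end{equation}

\emph{Step 2: truncation and smoothing.} Let $t=t(x)=\int|x-y|\,d\kappa_x(y)$, so that $t\ge\dist(x,\Omega)$. If $t=0$, put $\widehat\kappa_x=\delta_x$. Otherwise, with $\zeta$ as before, put
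\[
\widehat\kappa_x=\int\Gamma_{x,t,y}\,d\kappa_x(y),\qquad
\Gamma_{x,t,y}=\zeta\Big(\frac{\eta(y-x)}t\Big)p_{y,\eta t}+\Big(1-\zeta\Big(\frac{\eta(y-x)}t\Big)\Big)p_{x,t}.
\]
If $|y-x|\le2t/\eta$, the formula for $\phi$ shows that $\eta^C\lesssim p_{y,\eta t}/p_{x,t}\lesssim\eta^{-C}$. Together with \eqref{eq:symbol}, this gives the pointwise bounds
\[
\eta^Cp_{x,t}\lesssim\Gamma_{x,t,y},\qquad\Gamma_{x,t,y}+t|\partial_{x,t,y}\Gamma_{x,t,y}|\lesssim\eta^{-C}p_{x,t}\qquad(y\in\R^d).
\]
The measure $p_{x,t}$ is regular at $(\bar x,t)$, where $\bar x$ is a point of $\Omega$ nearest to $x$.

For two inputs, let $\varrho=|x-x'|+W_1(\kappa_x,\kappa'_{x'})$. Then $|t-t'|\le\varrho$. If $\varrho<t/2$, the densities of $\widehat\kappa_x$ and $\widehat\kappa'_{x'}$ differ by at most $C\eta^{-C}(\varrho/t)p_{x,t}$. Lemma~\ref{lem:regular}(i) for $p_{x,t}$, the bound $\widehat\kappa_x\gtrsim\eta^Cp_{x,t}$ and Lemma~\ref{lem:Peyre} then give
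\[
W_2(\widehat\kappa_x,\widehat\kappa'_{x'})\lesssim\eta^{-C}\varrho .
\]
If $\varrho\ge t/2$, the same bound follows from $t,t'\le3\varrho$ and $W_2(\widehat\kappa_x,\delta_x)\lesssim\eta^{-C}t$. With \eqref{eq:W1}, this proves the Lipschitz property.

\emph{Step 3: cost and output law.} Draw $Y$ from $\kappa_X$, so that $Y\sim\nu$. Let $E$ be an event of conditional probability $1-\zeta(\eta(Y-X)/t)$ given $(X,Y)$, taken to be zero when $t=0$. On $E$ we have $|Y-X|\ge t/\eta$. So $\mathbb P(E\mid X)\le\eta$ by Markov's inequality.

Draw $\widehat Y$ from $p_{X,t}$ on $E$ and from $p_{Y,\eta t}$ off $E$, with $\widehat Y=X$ when $t=0$. Its conditional law given $X$ is $\widehat\kappa_X$. Let $(X,X^\circ)$ be an optimal coupling of $\sigma$ and $\mu$, with $X^\circ$ conditionally independent of all other variables given $X$. Set $Y^\circ=X^\circ$ on $E$ and $Y^\circ=Y$ off $E$.

By \eqref{eq:value}, $\|t(X)\|\le\|Y-X\|\le(1+C\eta)D$. By \eqref{eq:annuli} and the bound on $\mathbb P(E\mid X)$,
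\[
\|\mathbf 1_{E^c}(\widehat Y-Y)\|\lesssim\eta D,\qquad\|\mathbf 1_E(\widehat Y-X)\|+\|\mathbf 1_E(X^\circ-X)\|\lesssim\sqrt\eta\,D .
\]
This proves the cost bound, and also $\|\widehat Y-Y^\circ\|\lesssim\sqrt\eta\,D$.

It remains to compare the laws of $Y^\circ$ and $Y$. Let $Z=\mathbf 1_E|Y-X^\circ|$, so that $\|Z\|\lesssim D$. The conditional Cauchy--Schwarz inequality gives $\|\E[Z\mid X,X^\circ]\|\le\sqrt\eta\,\|Z\|$. The laws of $X^\circ$ and $Y$ belong to $\cM_\Lambda$. Hence \eqref{eq:haj} gives, for $f\in C^1$,
\[
|\E f(Y^\circ)-\E f(Y)|\lesssim\E\big[Z\big(\vartheta^{-N}f^\sharp(X^\circ)+\vartheta f^\sharp(Y)\big)\big]\lesssim(\vartheta^{-N}\sqrt\eta+\vartheta)\,D\,\|\nabla f\| .
\]
Choose $\vartheta=\eta^{1/(2N+2)}$. By \eqref{eq:compare}, the law of $Y^\circ$ is within $C\vartheta D$ of $\nu$ in $W_2$. Finally, $W_2(\nu,\mu)\lesssim\eta D$ by \eqref{eq:value} and \eqref{eq:compare}.
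\end{proof}

\subsection{Proofs of Theorems~\ref{thm:kernel} and~\ref{thm:shadow}}
\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Apply the rule of Proposition~\ref{prop:approx}, and then that of Proposition~\ref{prop:exact}. The composition has output $\mu$ and is $C\eta^{-C}$-Lipschitz. Its root mean square displacement is at most $(1+C\eta^{1/(2N+2)})W_2(\sigma,\mu)$. Take $\eta=c\,\eps^{2N+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
The marginal constraint and the bound on the distance from $\rho$ follow from Theorem~\ref{thm:kernel}(i) and \eqref{eq:dist}. The lower bound also follows from \eqref{eq:dist}.

For the upper bound, let $(\bm X,\bm X')$ be an optimal coupling of $\rho$ and $\xi$. Given this pair, draw $(Y_i,Y_i')$, independently over $i$, from optimal couplings of $\kappa^{\rho_i,\mu_i}_{X_i}$ and $\kappa^{\xi_i,\nu_i}_{X'_i}$. Then $(\bm Y,\bm Y')$ couples the two relaxed shadows, and
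\[
\|Y_i-Y_i'\|\le L\big(\|X_i-X_i'\|+W_2(\mu_i,\nu_i)\big).
\]
Take the $\ell^2$ norm over $i$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:lower} and Theorem~\ref{thm:char}}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $0<h\le1$, let $\rho_\pm=\frac12(\delta_{(h,\pm h)}+\delta_{(-h,\mp h)})$. Then $W_2(\rho_+,\rho_-)\le2h$ and $D^2:=\dist(\rho_\pm,\Pi(\bm\mu))^2\le2/3$. An optimal coupling $(\bm X,\bm Y)$ of $\rho_\pm$ and $\pi_\pm=\mathcal T\rho_\pm$ has cost
\[
D^2+4h\sum_i\E\big[|Y_i|\mathbf 1_{\{X_iY_i<0\}}\big]\le(1+3\eps)D^2 .
\]
Let $F_\pm$ be the distance to the set $\{\pm y_1y_2\ge0\}$. The last inequality gives $\pi_\pm(F_\pm)\le\eps/(2h)$. On the other hand, $F_++F_-=\min\{|y_1|,|y_2|\}$. Its mean under any coupling is at least $\int_0^{1/2}(1-2s)\,ds=1/4$. Hence
\[
W_2(\pi_+,\pi_-)\ge\pi_-(F_+)-\pi_+(F_+)\ge\tfrac14-\eps/h .
\]
If $\eps=0$, let $h\to0$. Otherwise take $h=8\eps$.
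\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:shadow} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. For (c)$\Rightarrow$(d), apply the retraction to a geodesic.

(d)$\Rightarrow$(e). The squared distance from the diagonal coupling to $\pi$ is at most $\int|x-y|^2d\pi$. Join them as in (d), at constant speed on $[0,1]$. The superposition principle \cite[Theorems 8.2.1 and 8.3.1]{AGS} represents this curve by a random path $(X_\tau,Y_\tau)$ whose expected action is at most the squared length. We have $X_0=Y_0$ and $X_\tau,Y_\tau\sim\mm$. Set $\gamma_{-\tau}=X_\tau$ and $\gamma_\tau=Y_\tau$.

(e)$\Rightarrow$(a). Constants now depend only on $C_D$ and $L$. Let $f$ be Lipschitz on $\Omega$, and let $B=B(x,t)$ with $x\in\Omega$. Apply (e) to
\[
\pi=\frac{\mm|_B\otimes\mm|_B}{\mm(B)}+(\mathrm{Id},\mathrm{Id})_\#(\mm|_{B^c}).
\]
The path $\gamma$ almost surely stays in the closed set $\Omega$, and its expected action is at most $4L^2t^2\mm(B)$. Put $\vartheta=C_D^{-2}/10$. The probability that $\gamma$ starts in $B$ and leaves $\lambda B$ is at most $8L^2(\lambda-1)^{-2}\mm(B)$. Fix $\lambda$ so that this is at most $\vartheta\mm(B)$.

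Let $I(B)=t(\fint_{\lambda B}(\lip f)^2)^{1/2}$. Since $\gamma_\tau\sim\mm$, the Cauchy--Schwarz inequality and doubling give
\[
\E\big[\mathbf 1_{\{\gamma\subset\lambda B\}}|f(\gamma_1)-f(\gamma_{-1})|\big]\le\E\int_{-1}^1(\mathbf 1_{\lambda B}\lip f)(\gamma_\tau)\,|\dot\gamma_\tau|\,d\tau\lesssim\mm(B)I(B).
\]
By Markov's inequality, for a suitable $C$,
\begin{equation}\label{eq:weak}
(\mm\otimes\mm)\{(y,z)\in B\times B:|f(y)-f(z)|>CI(B)\}\le2\vartheta\,\mm(B)^2 .
\end{equation}

We upgrade this weak estimate by the classical device of telescoping medians; compare \cite{Str}. Let $\med(B)$ be a median of $f$ on $B$. Let $B'\subset B$ be a ball of radius $t/2$ centered in $\Omega$, so that $\mm(B')\ge C_D^{-2}\mm(B)$. The pairs $(y,z)\in B'\times B$ with $|f(y)-f(z)|\ge|\med(B')-\med(B)|$ have measure at least $\mm(B')\mm(B)/4>2\vartheta\mm(B)^2$. So \eqref{eq:weak} gives
\[
|\med(B')-\med(B)|\le CI(B).
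\]
For $y\in B\cap\Omega$, apply this along the chain $2B\supset B(y,t)\supset B(y,t/2)\supset\cdots$. Since $f$ is continuous,
\[
|f(y)-\med(2B)|\lesssim I(2B)+\sum_{j\ge0}I(B(y,2^{-j}t)).
\]
Fubini's theorem and doubling give $\fint_BI(B(y,2^{-j}t))^2\,d\mm(y)\lesssim4^{-j}I(2B)^2$. Therefore $\fint_B|f-f_B|\lesssim I(2B)$. This is \eqref{eq:PI} with dilation $2\lambda$.
\end{proof}

\section{Proof for sample complexity and transfer learning}
\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Since $\mu_i\in\cM_\Lambda(\mm_i)$, we have $W_2(\widehat\mu_i,\mu_i)\le2W_2(\mu_i^{n_i},\mu_i)$. By Theorem~\ref{thm:shadow}, the error is at most
\[
L\Big(W_2(\rho,\rho^m)+2\sum_iW_2(\mu_i,\mu_i^{n_i})\Big).
\]
By \cite[Theorem 1]{FG}, any law $\sigma$ on $\R^d$ with a finite moment of order $q>4$ satisfies $\E W_2(\sigma,\sigma^n)\le C_{d,q}\,\sigma(|\cdot|^q)^{1/q}\,r_d(n)$. Apply this to $\rho$, and to each $\mu_i$ after a translation.
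\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
We use the comparison of root risks from \cite{Kim}. For $G\in\mathcal G_\ell$, the map $(u,v)\mapsto v-G(u)$ is $\sqrt{1+\ell^2}$-Lipschitz. So its $L^2$ norms under $\pi^*$ and under $\widehat\pi=\cS_\eps(\rho^m;\widehat{\bm\mu})$ differ by at most $\sqrt{1+\ell^2}\,W_2(\pi^*,\widehat\pi)$. Applying this to $\widehat G$ and to $G$ gives
\[
\mathcal R(\widehat G)\le\mathcal R(G)+2\sqrt{1+\ell^2}\,W_2(\pi^*,\widehat\pi).
\]
Conclude with the triangle inequality and Corollary~\ref{cor:sample}.
\end{proof}

\section{Conclusion}
The projection onto a set of couplings becomes globally Lipschitz after an arbitrarily small relative loss in distance, with no condition on the source law beyond a second moment. For doubling marginals, the Poincar\'e inequality is exactly what makes this possible.

Two questions remain open. The first is whether Theorem~\ref{thm:shadow} holds for Gaussian or general log-concave targets. Those with unbounded support are not doubling, and our construction does not cover them. The second is the optimal growth of the Lipschitz constant, which we have only placed between $c/\eps$ and $C\eps^{-C}$.

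\section*{AI use}
The results and the text of this paper were produced by an AI system.

\appendix
\section{A strongly convex functional of the size of the variance}

\begin{lemma}\label{lem:Psi}
Let $\Omega\subset\R^d$ be compact. There is a lower semicontinuous functional $\Psi$ on $\cP(\Omega)$ which satisfies \eqref{eq:Psi} with $c=c(d)>0$, and such that $\Psi(\E\kappa)\le\E\Psi(\kappa)$ for every random $\kappa\in\cP(\Omega)$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $d$.

\emph{Step 1: unit scale.} For $j\ge0$ and $v\in\mathbb Z^d$, let $h_{j,v}(y)=\prod_{l=1}^d(1-|2^jy_l-v_l|)_+$. For each $j$, these functions form a partition of unity. Put
\[
\psi_{0,v}=(1+|v|)h_{0,v},\qquad\psi_{j,v}=2^{-j}h_{j,v}\ \ (j\ge1),\qquad w_{j,v}=2^{-j}(1+|v|)^{-d-1}.
\]
Then $\sum\psi_{j,v}(y)\lesssim1+|y|$ and $\sum w_{j,v}\lesssim1$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. Its multilinear interpolants $f_j=\sum_vf(2^{-j}v)h_{j,v}$ converge uniformly to $f$. The difference $f_j-f_{j-1}$ is a combination of the $h_{j,v}$ with coefficients $O(2^{-j})$. Hence, for compactly supported $\kappa$ and $\kappa'$,
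\begin{equation}\label{eq:Schauder}
W_1(\kappa,\kappa')\lesssim\sum_{j,v}|\kappa(\psi_{j,v})-\kappa'(\psi_{j,v})| .
\end{equation}

Let $U(u)=u\log u-u+1\ge0$, and define
\[
\mathcal E(\kappa)=c_0\sum_{j,v}w_{j,v}\,U\big(\kappa(\psi_{j,v})/w_{j,v}\big).
\]
Wherever $\psi_{j,v}(y)>0$, we have $\log(\psi_{j,v}(y)/w_{j,v})\lesssim j+\log(2+|y|)$. So $\mathcal E(\delta_y)\lesssim c_0(1+|y|)\log(2+|y|)$. For small $c_0$, Jensen's inequality gives
\[
0\le\mathcal E(\kappa)\le1+\int|y|^{3/2}d\kappa .
\]

The function $u\mapsto wU(u/w)$ has second derivative $1/u$. Its midpoint convexity gap between $u$ and $u'$ is therefore at least $(u-u')^2/(8(u+u'))$. Put $\bar\kappa=(\kappa+\kappa')/2$. As in the proof of Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{eq:Schauder} give
\begin{equation}\label{eq:Pinsker}
\frac{\mathcal E(\kappa)+\mathcal E(\kappa')}2-\mathcal E(\bar\kappa)\gtrsim\frac{W_1^2(\kappa,\kappa')}{1+\int|y|\,d\bar\kappa}.
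\end{equation}

\emph{Step 2: optimizing the center and the scale.} Let $\kappa^{z,t}$ be the image of $\kappa$ under $y\mapsto(y-z)/t$. Define $\Psi=\sup_{z\in\R^d,\,t>0}\Psi_{z,t}$, where
\[
\Psi_{z,t}(\kappa)=t^2\mathcal E(\kappa^{z,t})+\int\big(t^{1/2}|y-z|^{3/2}-3|y-z|^2-3t^2\big)\,d\kappa(y).
\]
Each $\Psi_{z,t}$ is lower semicontinuous and satisfies Jensen's inequality term by term. Both properties pass to the supremum.

Let $\bar y$ be the mean of $\kappa$, and put $P_z=\int|y-z|^{3/2}d\kappa$ and $h=|z-\bar y|$. The bounds on $\mathcal E$ give
\begin{equation}\label{eq:sandwich}
t^{1/2}P_z-3h^2-3t^2\le\Psi_{z,t}(\kappa)+3\Var(\kappa)\le2t^{1/2}P_z-3h^2-2t^2 .
\end{equation}
Taking $z=\bar y$ and $t\to0$ shows that $\Psi\ge-3\Var$. Since $t^{1/2}P_z\le t^2+\Var(\kappa)+h^2$, we also have $\Psi\le0$.

Suppose that $\kappa$ is not a Dirac mass, and let $s=P_{\bar y}^{2/3}>0$. The choice $z=\bar y$, $t=s/4$ in \eqref{eq:sandwich} gives $\Psi(\kappa)+3\Var(\kappa)>s^2/4$. By Minkowski's inequality, $P_z\le(s+h)^{3/2}$. So the supremum may be restricted to pairs $(z,t)$ with
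\[
2t^{1/2}(s+h)^{3/2}\ge s^2/4+3h^2 .
\]
All such pairs satisfy $t\gtrsim s+h\ge\int|y-z|\,d\kappa$.

Now let $\kappa\ne\kappa'$, and apply this restriction to $\bar\kappa$, which is not a Dirac mass. For the remaining pairs $(z,t)$, the rescaled measures have a bounded denominator in \eqref{eq:Pinsker}. Therefore
\[
\Psi_{z,t}(\bar\kappa)\le\frac{\Psi_{z,t}(\kappa)+\Psi_{z,t}(\kappa')}2-cW_1^2(\kappa,\kappa').
\]
Taking the supremum over these pairs completes the proof.
\end{proof}

\end{document}
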